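# Ridge Regularized VAR Asymptotics from the I.I.D. Limit Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ballarin (2021) shows that the ridge estimator of a stable vector autoregression is consistent and asymptotically normal, even with a data-dependent penalty and centering. I give a short, complete proof that needs no limit theorem for dependent data. Restarting the process from zero every $m$ periods turns the Gram matrix and the score into sums of i.i.d. terms, and a single second-moment bound controls the error in both. The classical law of large numbers and central limit theorem then give the result. The fourth-moment and eigenvalue assumptions of the original statement are not needed.

**Keywords:** ridge regression, vector autoregression, asymptotic normality, restart approximation.

## 1 Introduction

Vector autoregressions (VARs) have been a standard tool of empirical macroeconomics since Sims (1980). They have many coefficients relative to typical sample sizes, which makes shrinkage attractive. The main asymptotic result of Ballarin (2021), his Theorem 1, describes what ridge shrinkage does to inference: a penalty of order $\sqrt T$ shifts the mean of the Gaussian limit and leaves its variance unchanged.

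The penalty enters through one line of algebra. The substance of the theorem lies in a law of large numbers for the Gram matrix of the regressors and a central limit theorem for the score. Ballarin obtains the first from ergodicity. For the second he cites Lütkepohl (2005, Proposition 3.1), which is the unpenalized case of the result being proved.

This paper derives both limits from one construction. Cut time into adjacent blocks of length $m$, and reset the state to zero at the start of each block. The blocks are then exactly i.i.d. By stability, each reset has a bounded total effect on the regressors, so the mean squared error per observation is $O(1/m)$. This one bound serves for the Gram matrix by the Cauchy–Schwarz inequality, and for the score because its terms are uncorrelated.

**Related Literature.** The least squares theory goes back to Mann and Wald (1943). The shortest complete proofs known to me follow one of two routes. The *martingale route* is used in Hamilton (1994, Chapter 11). Its leanest form combines ergodicity of the process, the ergodic theorem, and the central limit theorem of Billingsley (1961) and Ibragimov (1963). The *truncation route* cuts off the moving average representation and applies the central limit theorem for finitely dependent sequences (Hoeffding and Robbins, 1948, Diananda, 1953); see Brockwell and Davis (1991, Section 8.10). That two moments suffice for autoregressive least squares goes back to Anderson (1959).

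The passage from the two limits to the ridge estimator is standard, and I claim no novelty for it. See Knight and Fu (2000), Ballarin (2021, 2023), and Montiel Olea et al. (2026), who take the two limits as assumptions.

The restarted process is also borrowed. Ziemann (2022) and Ziemann et al. (2023, Section 3) use it to bound the Gram matrix from below under Gaussian or sub-Gaussian noise, and treat the score separately by self-normalized martingale inequalities. Blocking originates with Bernstein (1927), and adjacent blocks of fixed length appear in the central limit theorems of Newman (1980) and Peligrad (2019). The final passage $m\to\infty$ is the usual approximation argument (Billingsley, 1999, Theorem 3.2), which I write out. My contribution is to observe that one restart and one estimate supply all the dependent-data theory that the theorem requires.

**Outline.** Section 2 states the results and compares the argument with earlier ones. Section 3 concludes. Section 4.1 contains the entire proof of the main theorem, and Section 4.2 proves extensions.

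## 2 Ridge Regularized VAR Estimation

**Notation.** Fix $K,p\ge1$ and consider the $K$-dimensional process

$$y_t=A_1y_{t-1}+\dots+A_py_{t-p}+u_t .$$

Put $Y_t=(y_t',\dots,y_{t-p+1}')'$, $B=(A_1,\dots,A_p)$ and $\beta=\operatorname{vec}(B)$. With $Y=(y_1,\dots,y_T)$, $Z=(Y_0,\dots,Y_{T-1})$ and $U=(u_1,\dots,u_T)$, the model reads $Y=BZ+U$.

For a symmetric positive definite $K^2p\times K^2p$ penalty $\Lambda$ and a centering vector $\beta_0$, the ridge estimator is

$$\hat\beta^R=(ZZ'\otimes I_K+\Lambda)^{-1}\big(\operatorname{vec}(YZ')+\Lambda\beta_0\big).\tag{1}$$

Both $\Lambda$ and $\beta_0$ may depend on $T$ and on the data. Define $\hat B^R$ by $\operatorname{vec}(\hat B^R)=\hat\beta^R$, and let

$$\hat\Gamma_T=T^{-1}ZZ',\qquad \hat U=Y-\hat B^RZ,\qquad \hat\Sigma^R_T=T^{-1}\hat U\hat U'.$$

I write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm.

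**Assumptions.** Two conditions are placed on the process.

**Assumption A.** The $u_t$, $t\in\mathbb Z$, are i.i.d. with mean zero and finite, positive definite covariance $\Sigma_u$.

**Assumption B.** $\det(I_K-\sum_{i=1}^pA_iz^i)\neq0$ for $|z|\le1$.

In companion form, $Y_t=FY_{t-1}+Ju_t$ with $J=(I_K,0,\dots,0)'$. The determinant in Assumption B equals $\det(I_{Kp}-zF)$, so $F$ has spectral radius below one and $\|F^j\|$ decays geometrically. As in Ballarin (2021), the process is the stationary solution:

$$Y_t=\sum_{j\ge0}F^jJu_{t-j},\qquad \Gamma:=\mathbb E[Y_tY_t'].\tag{2}$$

Section 4.2 shows that any other initial value gives the same limits.

### 2.1 Asymptotic Theory

**Theorem 1.** *Let Assumptions A and B hold. Suppose that $T^{-1/2}\Lambda\xrightarrow{p}\Lambda_0$ and $\beta_0\xrightarrow{p}\underline\beta_0$, with nonrandom limits. Then $\Gamma$ is positive definite and*

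*(a)* $\hat\Gamma_T\xrightarrow{p}\Gamma$,

*(b)* $\hat\beta^R\xrightarrow{p}\beta$,

*(c)* $\hat\Sigma_T^R\xrightarrow{p}\Sigma_u$,

*(d)* $\sqrt T(\hat\beta^R-\beta)\xrightarrow{d}\mathcal N\big((\Gamma^{-1}\otimes I_K)\Lambda_0(\underline\beta_0-\beta),\ \Gamma^{-1}\otimes\Sigma_u\big)$.

*Proof.* See Section 4.1.

This is Theorem 1 of Ballarin (2021) with the dimensions made explicit: $\Gamma$ is the covariance of the stacked vector $Y_t$, and the factor printed there as $\Gamma^{-1}$ in the mean is $\Gamma^{-1}\otimes I_K$. The hypotheses here are weaker. Fourth moments are not required, $\Lambda$ need not be diagonal, and $\Lambda_0$ may be singular. His Assumption C, on the eigenvalues of $\Gamma$, becomes a conclusion.

**Asymptotic Shrinkage and Joint Inference.** The same argument handles stronger penalties and drifting coefficients. The next result is not used in proving Theorem 1.

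**Theorem 2.** *Let Assumption A hold, and let the coefficients $\beta=\beta_T$ converge to a limit satisfying Assumption B. Let $\Gamma$ refer to the limiting model. Suppose that $T^{-1}\Lambda\xrightarrow{p}L$ and $T^{-1/2}\Lambda(\beta_0-\beta_T)\xrightarrow{p}b$, with nonrandom limits, and put $H=\Gamma\otimes I_K+L$. Then (a) and (c) hold, and*

$$\sqrt T(\hat\beta^R-\beta_T)\xrightarrow{d}\mathcal N\big(H^{-1}b,\ H^{-1}(\Gamma\otimes\Sigma_u)H^{-1}\big).$$

*If also $\mathbb E\|u_t\|^4<\infty$, then $\sqrt T\operatorname{vec}(\hat\Sigma^R_T-\Sigma_u)$ converges jointly with this vector to an independent $\mathcal N(0,\Omega)$ limit, where $\Omega=\operatorname{Var}[\operatorname{vec}(u_tu_t')]$.*

*Proof.* See Section 4.2.

The case $L=0$, $b=0$ gives Ballarin's Theorem 2, with its centering condition $\sqrt T(\beta_0-\beta)=O_p(1)$ as stated in the 2023 revision. Taking $b=0$ and $L$ supported on the small coefficients gives his Theorem 3, with stability imposed on the limiting model. The last assertion gives his Theorem 4.

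### 2.2 Restart Approximation

For a $Kp\times T$ matrix $W=(w_0,\dots,w_{T-1})$, define its score and its pair of sample moments by

$$s(W)=T^{-1/2}\operatorname{vec}(UW')=T^{-1/2}\sum_{t=0}^{T-1}w_t\otimes u_{t+1},\qquad X(W)=\big(T^{-1}WW',\ s(W)\big).$$

I regard $X(W)$ as one Euclidean vector. The probabilistic content of Theorem 1 is the following classical fact.

**Proposition 1.** *Under Assumptions A and B, $X(Z)\xrightarrow{d}(\Gamma,\xi)$, where $\xi\sim\mathcal N(0,\Gamma\otimes\Sigma_u)$.*

*Proof.* See Section 4.1.

The proof uses only two limit theorems, both for i.i.d. vectors $x_k$:

- If $\mathbb E\|x_1\|<\infty$, then $n^{-1}\sum_{k=1}^n x_k\xrightarrow{p}\mathbb Ex_1$.
- If $\mathbb Ex_1=0$ and $\mathbb E\|x_1\|^2<\infty$, then $n^{-1/2}\sum_{k=1}^n x_k\xrightarrow{d}\mathcal N(0,\mathbb E[x_1x_1'])$.

I also use Slutsky's theorem and the fact that convergence in distribution can be tested on bounded Lipschitz functions.

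**Comparison with Earlier Proofs.** Table 1 lists what each route needs to reach Proposition 1.

Table 1: Ingredients of the three routes.

| Route | Gram matrix | Score |
|---|---|---|
| Martingale | Ergodicity of $Y_t$ and the ergodic theorem | Martingale central limit theorem |
| Truncation | A separate law of large numbers | Truncation, then blocks with gaps, then the i.i.d. central limit theorem |
| Restart | One bound and the i.i.d. law of large numbers | The same bound and the i.i.d. central limit theorem |

The martingale route is brief when its two general theorems are quoted, but the work on dependence then sits in their proofs. The truncation route, written out, makes two successive approximations and takes three nested limits. The restart makes one approximation, which gives independence directly. It needs no gaps between blocks, no Lindeberg condition and no convergence of conditional variances.

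## 3 Conclusion

The fixed-order asymptotic theory of the ridge VAR estimator follows from the two classical i.i.d. limit theorems. Serial dependence is handled once, by observing that resetting a stable system every $m$ periods costs $O(1/m)$ in mean square.

**Future Research.** The argument uses independence of the innovations and a fixed lag order, both of which are hypotheses of the original theorem. It does not address Ballarin's separate sieve results, in which $p$ grows with $T$. A restart length growing with $p$ would be the natural way to approach them.

## 4 Appendix

### 4.1 Ridge Asymptotic Theory

For matrices $M,N$ of equal size and $D=M-N$, one has $MM'-NN'=MD'+DM'-DD'$. Hence

$$\|MM'-NN'\|_F\le2\|M\|_F\|M-N\|_F+\|M-N\|_F^2.\tag{3}$$

**Lemma 1.** *Let each column $w_t$ of $W$ be a square integrable function of $(u_r)_{r\le t}$.*

*(i) The score $s(W)$ has mean zero and covariance $T^{-1}\mathbb E[WW']\otimes\Sigma_u$.*

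*(ii) If $\delta=(T^{-1}\mathbb E\|Z-W\|_F^2)^{1/2}$, then*

$$\mathbb E\|X(Z)-X(W)\|\le\big(2\sqrt{\operatorname{tr}\Gamma}+\sqrt{\operatorname{tr}\Sigma_u}\big)\delta+\delta^2.$$

*Proof.* (i) The vector $u_{t+1}$ is centered and independent of $(u_r)_{r\le t}$. So the summand $w_t\otimes u_{t+1}$ is centered, has covariance $\mathbb E[w_tw_t']\otimes\Sigma_u$, and is uncorrelated with all earlier summands.

(ii) Since $T^{-1}\mathbb E\|Z\|_F^2=\operatorname{tr}\Gamma$, inequality (3) and Cauchy–Schwarz give $T^{-1}\mathbb E\|ZZ'-WW'\|_F\le2\sqrt{\operatorname{tr}\Gamma}\,\delta+\delta^2$. Part (i) applied to $Z-W$ gives $\mathbb E\|s(Z)-s(W)\|^2=\delta^2\operatorname{tr}\Sigma_u$. □

*Proof.* PROPOSITION 1

*Step 1: restart.* Fix $m\ge1$, let $T\ge m^2$, and put $n=\lfloor T/m\rfloor$. For $0\le k<n$ and $0\le j<m$, define

$$\tilde Y_{km+j}:=Y_{km+j}-F^jY_{km}=\sum_{i=1}^{j}F^{j-i}Ju_{km+i}.\tag{4}$$

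Set $\tilde Y_t=0$ at the fewer than $m$ remaining dates $nm\le t<T$, and let $\tilde Z=(\tilde Y_0,\dots,\tilde Y_{T-1})$. Then

$$\frac1T\,\mathbb E\|Z-\tilde Z\|_F^2\le\frac{\operatorname{tr}\Gamma}{T}\Big(n\sum_{j\ge0}\|F^j\|^2+m\Big)\le\frac{\operatorname{tr}\Gamma}{m}\Big(\sum_{j\ge0}\|F^j\|^2+1\Big).$$

By Lemma 1(ii), there is a constant $C$, independent of $m$ and $T$, such that

$$\mathbb E\|X(Z)-X(\tilde Z)\|\le C/\sqrt m.\tag{5}$$

*Step 2: the i.i.d. limit.* By (4), the contribution of block $k$ to $\tilde Z\tilde Z'$ and to $\operatorname{vec}(U\tilde Z')$ is a function of $(u_{km+1},\dots,u_{km+m})$, and the function is the same for every $k$. Both quantities are therefore sums of $n$ i.i.d. terms. Put

$$\Gamma_m:=\frac1m\sum_{j=0}^{m-1}\mathbb E[\tilde Y_j\tilde Y_j'].$$

The terms of the first sum are integrable with mean $m\Gamma_m$. By Lemma 1(i), applied to one block, those of the second are centered with covariance $m\Gamma_m\otimes\Sigma_u$. Since $nm/T\to1$, the two i.i.d. limit theorems give

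$$X(\tilde Z)\xrightarrow{d}(\Gamma_m,\xi_m)\quad\text{as }T\to\infty,\qquad \xi_m\sim\mathcal N(0,\Gamma_m\otimes\Sigma_u).\tag{6}$$

*Step 3: let $m$ grow.* By (2) and (4), $\mathbb E[\tilde Y_j\tilde Y_j']=\sum_{i=0}^{j-1}F^iJ\Sigma_uJ'(F^i)'$ is a partial sum of the convergent series for $\Gamma$. The averages $\Gamma_m$ thus tend to $\Gamma$, and so $(\Gamma_m,\xi_m)\xrightarrow{d}(\Gamma,\xi)$. For any bounded 1-Lipschitz function $f$, (5) and (6) yield

$$\limsup_{T\to\infty}\big|\mathbb Ef(X(Z))-\mathbb Ef(\Gamma,\xi)\big|\le\frac C{\sqrt m}+\big|\mathbb Ef(\Gamma_m,\xi_m)-\mathbb Ef(\Gamma,\xi)\big|.$$

The left side does not depend on $m$, and the right side tends to zero as $m\to\infty$. □

*Proof.* THEOREM 1

Take $a=(a_1',\dots,a_p')'\ne0$, and let $a_i\in\mathbb R^K$ be its first nonzero block. Then $a'Y_t$ equals $a_i'u_{t-i+1}$ plus a function of earlier innovations. Hence $a'\Gamma a\ge a_i'\Sigma_ua_i>0$, so $\Gamma$ is positive definite.

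Part (a) is the first component of Proposition 1, whose limit is constant.

Substituting $\operatorname{vec}(YZ')=(ZZ'\otimes I_K)\beta+\operatorname{vec}(UZ')$ into (1) gives

$$\big(\hat\Gamma_T\otimes I_K+T^{-1}\Lambda\big)\,\sqrt T(\hat\beta^R-\beta)=s(Z)+T^{-1/2}\Lambda(\beta_0-\beta).\tag{7}$$

The matrix on the left converges in probability to the invertible matrix $\Gamma\otimes I_K$. The right side converges in distribution to $\xi+\Lambda_0(\underline\beta_0-\beta)$. Slutsky's theorem gives (d), because $(\Gamma^{-1}\otimes I_K)\xi$ has covariance $\Gamma^{-1}\otimes\Sigma_u$. Part (b) follows from (d).

Finally, by (a) and (d),

$$\|U-\hat U\|_F^2=\|(\hat B^R-B)Z\|_F^2\le T\|\hat\beta^R-\beta\|^2\operatorname{tr}\hat\Gamma_T=O_p(1).$$

The i.i.d. law of large numbers gives $T^{-1}UU'\xrightarrow{p}\Sigma_u$, and in particular $\|U\|_F=O_p(\sqrt T)$. By (3), $\hat\Sigma^R_T-T^{-1}UU'=O_p(T^{-1/2})$, which proves (c). □

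### 4.2 Extensions

**Initial Values.** Suppose the recursion starts from an arbitrary random vector $Y_0+d$, with $d$ not depending on $T$. The regressor matrix becomes $Z+D$, where $D=(d,Fd,\dots,F^{T-1}d)$. For every $T$,

$$\|D\|_F^2\le\|d\|^2\sum_{t\ge0}\|F^t\|^2,\qquad\|UD'\|_F\le\|d\|\sum_{t\ge0}\|F^t\|\,\|u_{t+1}\|.$$

The last series has finite mean, so both bounds are almost surely finite. Together with (3), this gives $X(Z+D)-X(Z)\xrightarrow{p}0$. Proposition 1 and Theorem 1 therefore hold unchanged.

*Proof.* THEOREM 2

Let $F_T\to F$ be the companion matrices, and choose $r\ge1$ with $\|F^r\|<1/2$. For all large $T$ one has $\|F_T^r\|\le1/2$, and hence $\|F_T^j\|\le C_12^{-j/r}$ with $C_1$ independent of $j$ and $T$. Let $Z^\infty$ be the regressor matrix of the limiting model, driven by the same innovations. By (2) and dominated convergence,

$$T^{-1}\mathbb E\|Z^\infty-Z\|_F^2\le\operatorname{tr}\Sigma_u\sum_{j\ge0}\|F^j-F_T^j\|^2\to0.$$

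Lemma 1(ii), applied to the limiting model with $W=Z$, gives $X(Z)-X(Z^\infty)\xrightarrow{p}0$. The conclusion of Proposition 1 thus holds for $Z$, which proves (a). The matrix $L$ is positive semidefinite, so $H$ is invertible, and (7) gives the stated normal limit. Part (c) follows as before.

Now assume fourth moments, and put $v_t=\operatorname{vec}(u_tu_t'-\Sigma_u)$. Repeat the proof of Proposition 1 for the limiting model, appending $T^{-1/2}\sum_{t=1}^Tv_t$ to $X(Z^\infty)$ and $T^{-1/2}\sum_{t=1}^{nm}v_t$ to its restarted version. The appended vectors differ by at most $m\operatorname{tr}\Omega/T\le\operatorname{tr}\Omega/m$ in mean square, so (5) persists with a larger constant. The block contributions remain i.i.d.

Moreover, $\mathbb E[(\tilde Y_t\otimes u_{t+1})v_q']=0$ for all $t$ and $q$. If $q\ne t+1$, this holds because $u_{t+1}$ is centered and independent of $(\tilde Y_t,u_q)$. If $q=t+1$, it holds because $\tilde Y_t$ is centered and independent of $u_{t+1}$. Steps 2 and 3 therefore give joint convergence, with an appended $\mathcal N(0,\Omega)$ component independent of $\xi$.

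It remains to replace innovations by residuals. With $\Delta=\hat B^R-B=O_p(T^{-1/2})$,

$$\sqrt T\big(\hat\Sigma_T^R-T^{-1}UU'\big)=\sqrt T\,\Delta\hat\Gamma_T\Delta'-\Delta\frac{ZU'}{\sqrt T}-\frac{UZ'}{\sqrt T}\Delta'=O_p(T^{-1/2}).$$

The joint limit follows from (7) and Slutsky's theorem. □
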